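# From One Noising Process to All: Lower Bounds for Generalised Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised score matching turns any Markov noising process into a method for fitting unnormalised densities. Since the process may jump, one might hope to choose it so as to cure the inefficiency of score matching on multimodal data. We show that this hope fails. For a mixture of two unit Gaussians at distance $R$ in dimension at least two, consider all jump-diffusions whose coefficients grow subexponentially. Their best worst-case asymptotic variance is $e^{R^2/8}$ times that of maximum likelihood, up to polynomial factors, and Brownian motion already attains it. For Ising models the loss is exponential in the maximum degree, for every generator and indeed for every proper loss that compares states in pairs. Moreover, every generator fails with superexponentially many samples on some Ising model that maximum likelihood fits with polynomially many. In the other direction, a natural exponential family with positive density on $\mathbb R^d$ has a fully efficient generator exactly when it is infinitely divisible.

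**Keywords:** denoising Markov models, infinite divisibility, lower bounds, score matching, statistical efficiency

## 1. Introduction

Many statistical models specify a density only up to its normalising constant. Score matching (Hyvärinen, 2005) fits such models by comparing logarithmic gradients, in which the constant cancels. However, gradients say almost nothing about the relative weights of well-separated modes, a defect known as *blindness* (Wenliang and Kanagawa, 2020). Score matching can therefore need exponentially more data than maximum likelihood (Koehler et al., 2023).

Benton et al. (2024) showed that score matching belongs to a much larger family. Their denoising Markov models attach an objective to each Markov generator, with Hyvärinen's objective corresponding to Brownian motion. Jump generators give the score entropy used for discrete data (Lou et al., 2024) and objectives for Lévy-type processes (Ren et al., 2026). A jump can compare two distant modes directly. In fact, for any single distribution there is a generator whose estimator is fully efficient at that distribution. The known lower bounds concern one fixed loss, and leave open how much a good choice of generator could achieve on a whole model.

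We answer this question for three standard classes of models. The generator may be non-local, irreversible, arbitrarily expensive to evaluate and designed for the model, provided it is chosen before seeing the data. For Gaussian mixtures we find the exact exponential order of the minimax variance. For Ising models we determine on which graphs polynomial efficiency is possible, and prove a finite-sample lower bound. For natural exponential families we characterise full efficiency. To our knowledge, these are the first lower bounds that hold simultaneously for all jump generators.

## 2. Background

### 2.1. Generalised score matching

Let $\mathcal L$ be a Markov generator on a space $\mathcal X$, with adjoint $\mathcal L^*$. Generalised implicit score matching (Benton et al., 2024, Section 4) fits an unnormalised density $\varphi$ by minimising the sample average of

$$\ell(x,\varphi)=\frac{\mathcal L^*\varphi(x)}{\varphi(x)}+\mathcal L\log\varphi(x).\tag{1}$$

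If the data have density $p$, then the expected loss is $\mathbb E_p[\Phi(p/\varphi)]$ up to a constant, where $\Phi(f)=f^{-1}\mathcal Lf-\mathcal L\log f\ge0$. Diffusions with state-dependent coefficients give weighted score matching (Barp et al., 2019).

### 2.2. Statistical efficiency

Hyvärinen's estimator agrees with maximum likelihood for the Gaussian family and some of its submodels (Forbes and Lauritzen, 2015). It has polynomial sample complexity for a class of polynomial energies on $\mathbb R^d$ (Pabbaraju et al., 2023). Qin and Risteski (2024) bound the variance of weighted score matching through the mixing of an associated diffusion. They also show that fitting a Gaussian mixture at many positive noise levels removes blindness; see also Lütke Schwienhorst et al. (2026).

The closest lower bound is that of Koehler et al. (2023). They show that a sparse cut makes the Brownian loss inefficient once a smoothed indicator of the cut is added to the sufficient statistics. Lee et al. (2023) give an exponential lower bound for noise-contrastive estimation with Gaussian noise.

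## 3. A general measure of efficiency

### 3.1. Notation and set-up

The space $\mathcal X$ is either $\mathbb R^d$ or finite. A *test function* is an element of $C_c^\infty(\mathbb R^d)$ in the first case and any function in the second. We write $c,C$ for positive absolute constants, which may change from line to line.

Fix a smooth model $(p_\theta)$ and a member $p$, and let $\|\cdot\|$ be the norm of $L^2(p)$. The functions $f_j=\partial_{\theta_j}\log p_\theta$ span the *tangent space* $\mathcal T$. Their Gram matrix is the Fisher information $I$, which is invertible in all our examples.

The derivative of $\ell(\cdot,pe^{\varepsilon f})$ at $\varepsilon=0$ is the estimating function

$$\psi_f=p^{-1}\{\mathcal L^*(pf)-f\mathcal L^*p\}+\mathcal Lf.$$

By the definition of the adjoint,

$$\mathbb E_p[\psi_fg]=-\mathcal E(f,g),\qquad \mathcal E(f,g):=\mathbb E_p[\Gamma(f,g)],\tag{2}$$

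where $\Gamma(f,g)=\mathcal L(fg)-f\mathcal Lg-g\mathcal Lf$.

### 3.2. The relative variance

The expected loss has Hessian $H_{jk}=\mathcal E(f_j,f_k)$. Put $V_{jk}=\mathbb E_p[\psi_{f_j}\psi_{f_k}]$. Under the usual regularity conditions, the estimator has asymptotic covariance $H^{-1}VH^{-1}$ (van der Vaart, 1998, Theorem 5.23), compared with $I^{-1}$ for maximum likelihood. Define

$$S(f)=\sup_{g\text{ test},\ \|g\|\le1}\mathcal E(f,g),\qquad M(f)=\sup_{g\in\mathcal T,\ \|g\|\le1}\mathcal E(f,g).$$

For $f=\sum_j\alpha_jf_j$ we have $S(f)^2=\|\psi_f\|^2=\alpha^\top V\alpha$ and $M(f)^2=\alpha^\top HI^{-1}H\alpha$. Substituting $u=H\alpha$ gives

$$\sup_{u\ne0}\frac{u^\top H^{-1}VH^{-1}u}{u^\top I^{-1}u}=\sup_{f\in\mathcal T\setminus\{0\}}\frac{S(f)^2}{M(f)^2}=:\mathcal V(\mathcal L,p).\tag{3}$$

We call $\mathcal V$ the *relative variance*, and set it to $\infty$ if $H$ is singular or not finite. We take the second expression as the definition, since it requires no smoothness of the coefficients of $\mathcal L$.

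**Example 1 (Euclidean jump-diffusion).** By Courrège's theorem (see Böttcher et al., 2013), a conservative Feller generator whose domain contains the test functions consists of a drift, a diffusion matrix $a(x)\succeq0$ and a jump kernel $J(x,\mathrm dz)$. The drift cancels from

$$\Gamma(f,g)(x)=\nabla f^\top a\nabla g+\int\{f(x+z)-f(x)\}\{g(x+z)-g(x)\}J(x,\mathrm dz).$$

By a generator on $\mathbb R^d$ we mean any operator of this form with measurable coefficients. Its *intensity* is

$$w(x)=\operatorname{Tr}a(x)+\int|z|^2J(x,\mathrm dz).$$

Our models on $\mathbb R^d$ have all centred linear functions in $\mathcal T$, so finiteness of $H$ requires $\mathbb E_pw<\infty$. In that case, any Lipschitz $C^1$ function may be used as $g$ in the definition of $S$. To see this, cut it off and mollify it with uniformly bounded Lipschitz constants, and apply dominated convergence.

**Example 2 (Finite space).** For a continuous-time chain with rate matrix $B$,

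$$p(x)\psi_f(x)=\sum_{y\ne x}\{p(x)B_{xy}+p(y)B_{yx}\}\{f(y)-f(x)\}.\tag{4}$$

**Example 3 (An oracle).** If $\mathcal Lf=\mathbb E_pf-f$, then $\psi_f=-2f$ on $\mathcal T$ and $\mathcal V(\mathcal L,p)=1$. Thus no single distribution is hard for all generators, however sparse its cuts.

## 4. Gaussian mixtures on $\mathbb R^d$

Consider the model $\alpha\mathcal N(m_1,I_d)+(1-\alpha)\mathcal N(m_2,I_d)$, in which $\alpha,m_1,m_2$ are estimated jointly. Write $R=2\mu$. For $m\in\mathbb R^d$ and a unit vector $v$, let $p_{m,v}$ be the member with $\alpha=1/2$ and means $m\pm\mu v$.

**Assumption 1.** *The intensity satisfies $\int e^{-\varepsilon|x|}w(x)\,\mathrm dx<\infty$ for every $\varepsilon>0$.*

This allows polynomial growth of any degree. None of our constants depends on the values of these integrals.

The tangent direction for the weight is $r(x)=\tanh\{\mu v\cdot(x-m)\}$. We will show that a polynomial fraction of the estimating function $\psi_r$ lies in a region of exponentially small probability. To treat jumps and diffusion together, put

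$$\partial_{\lambda,\omega}f(x)=\frac{f(x+\lambda\omega)-f(x)}{\lambda},\qquad \partial_{0,\omega}f=\omega\cdot\nabla f,$$

for $\lambda>0$ and unit vectors $\omega$. The key point is that a single test function detects moves of every length.

**Lemma 1.** *Let $d\ge2$ and let $\mu$ exceed an absolute constant. There is a $C\mu$-Lipschitz function $G\in C^1(\mathbb R)$ such that $g(x)=G(v\cdot(x-m))$ satisfies $\|g\|^2\le Ce^{-\mu^2/2}/\mu$ under $p_{m,v}$. Moreover, for $m=0$, uniformly distributed $v$, every $\lambda\ge0$ and every $\omega$,*

$$\mathbb E_v\int p_{0,v}\,\partial_{\lambda,\omega}r\,\partial_{\lambda,\omega}g\,\mathrm dx\ \ge\ \delta\,\mathbb E_v\int p_{0,v}\,(\mu+|x|)\,|\partial_{\lambda,\omega}r|\,\mathrm dx,\qquad\delta=\frac{c}{d\mu^4}.\tag{5}$$

Since $\mathcal E$ is linear in the generator, we can integrate (5) over all the moves that a given generator makes. This use of averaging over a group is borrowed from the Hunt–Stein theorem (see Lehmann and Romano, 2005). It gives our first main result, proved together with Lemma 1 in Appendix A.

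**Theorem 1.** *Let $d\ge2$ and let $R$ exceed an absolute constant. Every generator satisfying Assumption 1 has*

$$\sup_{m,v}\mathcal V(\mathcal L,p_{m,v})\ \ge\ \frac{c\,e^{R^2/8}}{d^2R^9}.$$

*Brownian motion has $\mathcal V(\tfrac12\Delta,p_{m,v})\le CR\,e^{R^2/8}$ for all $m,v$.*

The generator may depend on $R$. Even jumps of exactly the distance between the modes cannot improve the constant $1/8$.

## 5. Ising models on discrete state spaces

### 5.1. A lower bound for all pairwise losses

On a finite space we can also allow $\Phi$ to be replaced. Call an estimating function *pairwise* if

$$p(x)\psi_f(x)=\sum_{y\ne x}\kappa_{xy}\big(p(x),p(y)\big)\{f(y)-f(x)\},\tag{6}$$

where the functions $\kappa_{xy}(a,b)=\kappa_{yx}(b,a)\ge0$ are homogeneous of degree one and otherwise arbitrary. We define $\mathcal E(f,g)=-\mathbb E_p[\psi_fg]$, and then $\mathcal V(\kappa,p)$ by (3).

Every sum of differentiable proper scores on pairs of states gives such a function (compare Dawid et al., 2012). Besides (4), the class contains the following methods, with arbitrary weights on pairs:

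- pseudo-likelihood (Besag, 1975) and conditional noise-contrastive estimation with a symmetric kernel (Ceylan and Gutmann, 2018), where $\kappa\propto ab/(a+b)$;
- ratio matching (Hyvärinen, 2007), where $\kappa\propto a^2b^2/(a+b)^3$;
- minimum probability flow (Sohl-Dickstein et al., 2011), where $\kappa\propto\sqrt{ab}$.

The Ising model on a graph with $n$ vertices is

$$p_\theta(x)\propto\exp\Big(\sum_i\theta_ix_i+\sum_{i\sim j}\theta_{ij}x_ix_j\Big),\qquad x\in\{-1,1\}^n.$$

For $h>0$, let

$$\gamma(h)=\log\frac{\cosh h}{\cosh(h/2)}-\frac h2\tanh\frac h2>0.$$

This is the Kullback–Leibler divergence of a spin with field $h/2$ from a spin with field $h$. The results of this section are proved in Appendix B.

**Theorem 2.** *For every graph with maximum degree $D$, every $h>0$ and every pairwise estimating function,*

$$\sup_{\|\theta\|_\infty\le h}\mathcal V(\kappa,p_\theta)\ \ge\ \frac{e^{\gamma(h)D}}{8n^4e^{5h}}.$$

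*The bound holds at a parameter where $I\succeq(2n^2e^{4h})^{-1}\mathrm{Id}$. Conversely, generalised score matching with independent spin flips has $\mathcal V\le4n^4\cosh^4(h(D+1))$ whenever $\|\theta\|_\infty\le h$.*

Thus, for fixed $h$, a sequence of graphs admits polynomial relative variance if and only if $D=O(\log n)$.

Upper bounds exponential in the degree are familiar (Vuffray et al., 2016). So are exponential lower bounds for all estimators, which come from nearly indistinguishable models (Santhanam and Wainwright, 2012). Here the Fisher information is well conditioned, so the cost is due to the loss alone. Our hard instances are two-class models, in the spirit of Efron's (1975) comparison of logistic regression with discriminant analysis.

### 5.2. A finite-sample lower bound

An asymptotic variance can be inflated by events that never occur in a sample of reasonable size. For generalised score matching, the absence of those events is itself harmful, because it biases the estimating equation. The same mechanism governs importance sampling (Chatterjee and Diaconis, 2018).

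**Theorem 3.** *Let $n$ exceed an absolute constant, and let vertex $1$ be adjacent to all other vertices. For every rate matrix that can change $x_1$, there is a parameter $\theta^*$ with $\|\theta^*\|_\infty\le\frac12\log(2n)$ such that the following hold for $N$ independent samples from $p_{\theta^*}$.*

*(a) For each $N\le n^{n/5}$, with probability at least $1-e^{-N/100}-e^{-n/20}$, the sample average of (1) has no stationary point with $\|\theta-\theta^*\|_1\le n/100$.*

*(b) For each $N\ge Cn^{12}$, with probability at least $0.99$, the maximum likelihood estimator satisfies $\|\hat\theta-\theta^*\|_1\le1$.*

If the chain cannot change $x_1$, then the objective does not depend on $\theta_1$ at all. The theorem covers the full Ising model and the star graph, which is the naive Bayes model.

## 6. Relationship to maximum likelihood and denoising autoencoders

Jumps do enlarge the class of models on which nothing is lost. Let $q$ be a positive probability density on $\mathbb R^d$ whose moment generating function $Z$ is finite on an open ball $\Theta$ centred at the origin. Consider the family $p_\theta(x)=q(x)e^{\theta\cdot x}/Z(\theta)$.

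**Theorem 4.** *There is a generator with $\mathcal V(\mathcal L,p_\theta)=1$ for all $\theta\in\Theta$ if and only if $q$ is infinitely divisible. If $q$ has Gaussian covariance $\Sigma$ and Lévy measure $\nu$, one may take $a=\Sigma$ and jumps $x\mapsto x-z$ at rate $q(x-z)q(x)^{-1}\nu(\mathrm dz)$. The estimating equation is then the likelihood equation.*

The proof is in Appendix C and does not use Assumption 1. Its constructive half rests on a known covariance identity for infinitely divisible laws (see Arras and Houdré, 2019).

Exponential tilts of the Laplace, logistic and normal inverse Gaussian laws can therefore be fitted without loss. Tilts of $\frac12\mathcal N(-\mu,1)+\frac12\mathcal N(\mu,1)$ cannot, for any $\mu>0$, because its characteristic function has zeros.

Finally, Benton et al. (2024, Section 5) show that generalised score matching agrees with a denoising autoencoder to first order in the noise time $\tau$. If $Q_\tau$ is the noising kernel and the decoder is obtained from the model by Bayes' rule, the autoencoder loss is

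$$\ell_\tau(x,p)=-\log p(x)+Q_\tau\{\log(pQ_\tau)\}(x)$$

up to a term independent of $p$. This is the recovery likelihood of Gao et al. (2021). We prove the following in Appendix D.

**Proposition 1.** *Let the noising process resample from a fixed density at unit rate. Then $\ell_\tau$ has relative variance at most $(1-e^{-\tau})^{-1}$ on every regular model.*

On the hard instances of Theorems 1 and 2, the two objectives for this process can thus have comparable relative variances only when $\tau$ is exponentially small.

## 7. Discussion

The freedom to choose a noising process makes score matching exact on infinitely divisible families, but it does not cure blindness. Our bounds concern the objective (1) applied to clean data. They do not cover training across positive noise levels, and Proposition 1 shows that this distinction matters. Nor do they cover generators learned from the data, which could imitate Example 3.

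Theorems 1 and 2 concern asymptotic variance, and we have a finite-sample bound only in the discrete case. We also do not know whether Assumption 1 can be removed from Theorem 1, or what the optimal exponent is when $d=1$.

## Appendix A. Proofs for Gaussian mixtures

Throughout, $\mu$ exceeds a sufficiently large absolute constant. Write $y=x-m$, $s=v\cdot y$ and $\eta=e^{-\mu^2/2}$, and let $t_1,\dots,t_{d-1}$ be the coordinates of $y$ orthogonal to $v$. With $\phi$ and $\phi_d$ the standard normal densities,

$$p_{m,v}(x)=\eta\,\phi_d(y)\cosh(\mu s).$$

The $t_j$ are independent standard normal variables, independent of $s$.

### A.1. Proof of Lemma 1

We take $G=G_0+G_1$, where

$$G_0(s)=\mu s\,(1-\mu^2s^2)_+^2,\qquad G_1(s)=\operatorname{sgn}(s)\Big\{\sqrt{1+(|s|-2\mu)_+^2}-1\Big\}.$$

Both functions are odd, $C^1$, $C\mu$-Lipschitz and non-negative on $[0,\infty)$. We have $\|G_0\|^2\le\mathbb P(|s|\le1/\mu)\le C\eta/\mu$. For a standard normal $\xi$, we also have $\|G_1\|^2\le\mathbb E(|\xi|-\mu)_+^2\le C\eta/\mu$. This proves the norm bound.

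It suffices to prove (5) for $\lambda>0$, since the case $\lambda=0$ follows by dominated convergence.

*Reduction to one dimension.* The identity $\tanh a-\tanh b=\sinh(a-b)/(\cosh a\cosh b)$ gives

$$\begin{aligned}k_u(s)&:=\eta\,\phi(s)\cosh(\mu s)\{\tanh(\mu(s+u))-\tanh(\mu s)\}\\&=\eta\sinh(\mu u)\,\phi(s)\operatorname{sech}(\mu(s+u)).\end{aligned}\tag{7}$$

Define the even functions

$$F(u)=\int|k_u(s)|\,\mathrm ds,\qquad A(u)=\int k_u(s)\{G(s+u)-G(s)\}\,\mathrm ds.$$

With $U=\lambda|v\cdot\omega|$, the left side of (5) is $\lambda^{-2}\mathbb EA(U)$.

For $u\neq0$, the density $|k_u|/F(u)$ is $\phi$ times a function whose logarithm is $\mu$-Lipschitz. Under this density, integration by parts gives $\mathbb Es^2\le1+\mu\mathbb E|s|$, and so $\mathbb E|s|\le\mu+1$. The remaining coordinates have expected norm at most $\sqrt d$. Hence

$$\mathbb E_v\int p_{0,v}(\mu+|x|)|\partial_{\lambda,\omega}r|\,\mathrm dx\le4\mu\sqrt d\,\lambda^{-1}\mathbb EF(U).\tag{8}$$

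*A fixed displacement.* Let $u>0$. By (7), $k_u(-s)\ge k_u(s)$ for $s>0$, so $\int k_uG\le0$. Dropping this term from $A(u)$ and changing variables gives

$$A(u)\ge F(u)\int G\,\mathrm d\pi_u,$$

where $\pi_u$ is the probability law with density proportional to $e^{us}\phi(s)\operatorname{sech}(\mu s)$. For $i=0,1$,

$$\int G_i\,\mathrm d\pi_u=\frac{\int_0^\infty G_i(s)\sinh(us)\,\phi(s)\operatorname{sech}(\mu s)\,\mathrm ds}{\int_0^\infty\cosh(us)\,\phi(s)\operatorname{sech}(\mu s)\,\mathrm ds}\ge0.$$

If $u\le\mu$, the denominator is at most $1/2$. Using $\sinh(us)\ge us$ in the numerator gives $\int G_0\,\mathrm d\pi_u\ge cu/\mu^2$.

If $u\ge4\mu$, we use the bound $G_1(s)\ge s-2\mu-1$, valid for all real $s$. Integration by parts shows that $\pi_u$ has mean at least $u-\mu$. Thus $\int G_1\,\mathrm d\pi_u\ge u-3\mu-1\ge u/8$.

We conclude that $A\ge0$ everywhere, and that

$$A(u)\ge c\mu^{-2}uF(u)\qquad\text{for }u\in[0,\mu]\cup[4\mu,\infty).\tag{9}$$

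*Averaging over directions.* The interval missing from (9) contains the jumps that lead from one mode to the other. We claim that

$$\mathbb P(\mu<U<4\mu)\le2\pi\mu\,\mathbb P(\mu-1\le U\le\mu).\tag{10}$$

This is trivial if $\lambda\le\mu$, so suppose $\lambda>\mu$. The density of $U$ is proportional to $(1-u^2/\lambda^2)^{(d-3)/2}$ on $[0,\lambda]$. For $d\ge3$ it is non-increasing, which gives (10). For $d=2$ it is at least $2/(\pi\lambda)$, while $\mathbb P(U<4\mu)\le4\mu/\lambda$, which again gives (10).

For $u\ge0$ we have $F(u)=\mathbb E_p\tanh(\mu(s+u))$. Thus $F$ is non-decreasing on $[0,\infty)$ and at most $1$. Also $F(\mu-1)\to\mathbb P(\xi>1)>0$ as $\mu\to\infty$. By (10),

$$\mathbb E[UF(U);\,\mu<U<4\mu]\le C\mu\,\mathbb E[UF(U);\,\mu-1\le U\le\mu].$$

Combining this with (9),

$$\mathbb EA(U)\ge c\mu^{-3}\mathbb E[UF(U)]\ge c\mu^{-3}\,\mathbb EU\,\mathbb EF(U)\ge c\mu^{-3}d^{-1/2}\lambda\,\mathbb EF(U).$$

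Here we used the monotonicity of $F$ and $\mathbb EU\ge\lambda\sqrt{2/(\pi d)}$. Together with (8), this proves (5). ∎

### A.2. The tangent space

Differentiating the model shows that $\mathcal T$ consists of the functions

$$f=\alpha r+\beta\cdot(y-\mu rv)+\beta'\cdot(ry-\mu v),\qquad\alpha\in\mathbb R,\quad\beta,\beta'\in\mathbb R^d.$$

Write $s=\sigma\mu+\xi$, with $\sigma$ a uniform sign independent of $\xi$. Then $r=\mathbb E[\sigma\mid s]$ and $\mathbb E(r-\sigma)^2=\mathbb E(1-r^2)\le\eta$. As $\mu\to\infty$, the functions $r$, $s-\mu r$ and $rs-\mu$ therefore converge in $L^2$ to the orthonormal variables $\sigma,\xi,\sigma\xi$. The functions $t_j$ and $rt_j$ are orthogonal to these three functions and to one another, and have norms tending to $1$. Hence, uniformly in $d$,

$$\alpha^2+|\beta|^2+|\beta'|^2\le2\|f\|^2.$$

Since $|r|\le1$ and $r$ is $\mu$-Lipschitz, it follows that

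$$|\partial_{\lambda,\omega}f(x)|\le C\mu(\mu+|y|)\|f\|\qquad\text{for all }f\in\mathcal T.\tag{11}$$

### A.3. The lower bound in Theorem 1

We can write

$$\Gamma(f,g)(x)=\int\partial_{\lambda,\omega}f(x)\,\partial_{\lambda,\omega}g(x)\,W(x,\mathrm d\lambda,\mathrm d\omega),$$

where $W(x,\cdot)$ is a measure of mass $w(x)$. On $\{\lambda>0\}$ it is $|z|^2J(x,\mathrm dz)$ in polar coordinates. On $\{\lambda=0\}$ it places mass $|b|^2$ at $b/|b|$ for each non-zero column $b$ of $a(x)^{1/2}$. We may assume that $w$ is not almost everywhere zero, since otherwise $\mathcal V=\infty$.

At $p_{m,v}$, define

$$\mathsf A(m,v)=\mathcal E(r,g),\qquad\mathsf B(m,v)=\iint p_{m,v}(x)(\mu+|x-m|)\,|\partial_{\lambda,\omega}r(x)|\,W(x,\mathrm d\lambda,\mathrm d\omega)\,\mathrm dx.$$

By (11), $M(r)\le C\mu\mathsf B$. We will find $(m,v)$ with $\mathsf A>\delta\mathsf B/2$.

Fix $(\lambda,\omega)$, abbreviate $\partial=\partial_{\lambda,\omega}$, and take $r,g$ centred at the origin. Put

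$$K(y,v)=p_{0,v}(y)\Big\{\partial r\,\partial g-\frac\delta2(\mu+|y|)|\partial r|\Big\},\qquad b_v=\int p_{0,v}|\partial r|\,\mathrm dy.$$

Lemma 1 gives

$$\mathbb E_v\int K\,\mathrm dy\ge\tfrac12\delta\mu\,\mathbb E_vb_v>0.$$

The ratio $\operatorname{sech}(\mu(s+u))/\operatorname{sech}(\mu u)$ lies between $e^{-\mu|s|}$ and $e^{\mu|s|}$. So (7), or its limit when $\lambda=0$, gives

$$|K(y,v)|\le C_\mu\,b_v\,(\mu+|y|)\,\phi_d(y)e^{\mu|y|},$$

where $C_\mu$ depends only on $\mu$. Also $|e^{\varepsilon|x|-\varepsilon|x-y|}-1|\le e^{\varepsilon|y|}-1$. By dominated convergence there is an $\varepsilon>0$, depending only on $\mu$ and $d$, such that

$$\mathbb E_v\int e^{-\varepsilon|x-y|}K(y,v)\,\mathrm dy>0\qquad\text{for all }x,\lambda,\omega.$$

Integrate this against $W(x,\mathrm d\lambda,\mathrm d\omega)\,\mathrm dx$ and substitute $m=x-y$. Fubini's theorem applies by Assumption 1, because $b_v\le\mu$. We obtain

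$$\mathbb E_v\int e^{-\varepsilon|m|}\Big\{\mathsf A(m,v)-\frac\delta2\mathsf B(m,v)\Big\}\,\mathrm dm>0.$$

At some $(m,v)$ the integrand is positive. There,

$$S(r)\ge\frac{\mathsf A}{\|g\|}\ge\frac{c\,\delta\,M(r)}{\mu\|g\|}.$$

Hence $\mathcal V\ge c\delta^2/(\mu^2\|g\|^2)\ge c\,e^{\mu^2/2}/(d^2\mu^9)$. ∎

### A.4. The upper bound in Theorem 1

For Brownian motion, $\mathcal E(f,g)=\mathbb E_p[\nabla f\cdot\nabla g]$ and $\psi_f=\Delta f+\nabla\log p\cdot\nabla f$. Reflection symmetry in each coordinate makes $I,H,V$ block diagonal, with blocks $\{r,s\}$, $\{rs-\mu\}$, $\{t_j\}$ and $\{rt_j\}$.

Write $r'=\mu\operatorname{sech}^2(\mu s)$. Then $\psi_s=\mu r-s$ and $\psi_r=-r'(\mu r+s)$. Rescaling $s$ by $\mu$ in the integrals gives

$$\mathbb Er'\le C\eta,\qquad c\mu\eta\le\mathbb Er'^2\le C\mu\eta,\qquad\|\psi_r\|^2\le C\mu^3\eta.$$

We also have

$$\psi_{rs-\mu}=s\psi_r+r\psi_s+2r',\qquad\psi_{t_j}=-t_j,\qquad\psi_{rt_j}=t_j\psi_r-rt_j.$$

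All terms containing $r'$ or $\psi_r$ tend to zero in $L^2$. So, in each one-dimensional block, $\|f\|$, $\mathcal E(f,f)$ and $\|\psi_f\|$ tend to $1$, and the relative variance is bounded.

Finally, let $f=\alpha r+\beta s$ with $M(f)\le1$. Testing against $r$ and $s$ gives

$$|\alpha\mathbb Er'^2+\beta\mathbb Er'|\le1,\qquad|\alpha\mathbb Er'+\beta|\le2\mu.$$

Therefore $|\alpha|\le C/(\mu\eta)$ and $|\beta|\le C\mu$. Since $\|\psi_s\|\le C$, we get $S(f)^2\le C\mu/\eta$, as required. ∎

## Appendix B. Proofs for Ising models

We first show that our hard instances are well conditioned.

**Lemma 2.** *Suppose both values of $x_1$ have probability at least $\rho$ under $p$. Suppose also that, given $x_1$, the other spins are independent with means in $[-\tanh h,\tanh h]$. Let $K=n^2e^{4h}/\rho$. Then $\max_xf(x)^2\le K\|f\|^2$ for every polynomial $f$ of degree at most two, and $I\succeq K^{-1}\mathrm{Id}$.*

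*Proof.* Given $x_1$, the standardised spins are bounded by $e^h$. Their products of degree at most two form an orthonormal system of at most $n^2$ functions, each bounded by $e^{2h}$. By Cauchy–Schwarz,

$$f(x)^2\le n^2e^{4h}\,\mathbb E[f^2\mid x_1]\le K\|f\|^2.$$

If $f\in\mathcal T$ has coefficient vector $\alpha$, then $|\alpha|^2$ is the variance of $f$ under the uniform law. Hence $|\alpha|^2\le\max f^2\le K\alpha^\top I\alpha$. ∎

### B.1. The lower bound in Theorem 2

Label a vertex of degree $D$ as $1$. For patterns $z^+,z^-\in\{-1,1\}^D$, define $p$ as follows. The spin $x_1$ is uniform. Given $x_1=\pm1$, the other spins are independent, with field $hz_i^\pm$ at each neighbour $i$ of vertex $1$ and field zero elsewhere.

This is an Ising model on the graph, with $\theta_i=h(z_i^++z_i^-)/2$ and $\theta_{1i}=h(z_i^+-z_i^-)/2$ at the neighbours and all other parameters zero. Lemma 2 applies with $K=2n^2e^{4h}$.

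Let $k(x)$ count the neighbours at which $x$ disagrees with the pattern of its class, so that $p(x)\propto e^{-2hk(x)}$. Put

$$\bar q=(1+e^h)^{-1},\qquad k_0=\lfloor(D+1)\bar q\rfloor,\qquad E=\{x:k(x)\ge k_0\}.$$

Under $p$, the variable $k$ is binomial with success probability $(1+e^{2h})^{-1}$. Since $k_0\ge D\bar q-1$,

$$p(E)\le e^{-h(D\bar q-1)}\,\mathbb E_pe^{hk}=e^{h-\gamma(h)D}.\tag{12}$$

Let $\mathsf F$ be the sum of $\kappa_{xy}(p(x),p(y))$ over pairs with $x_1=1$ and $y_1=-1$. Let $\mathsf F_E$ be the same sum restricted to pairs with at least one member in $E$. We claim that, for independent uniform patterns,

$$\mathbb E\,\mathsf F_E\ge\mathbb E\,\mathsf F/n.\tag{13}$$

Fix a pair $(x,y)$. Then $k=k(x)$ and $k'=k(y)$ are independent $\operatorname{Bin}(D,1/2)$ variables. The normalising constant of $p$ does not depend on the patterns, so homogeneity gives

$$\kappa_{xy}(p(x),p(y))=e^{-h(k+k')}\zeta(k-k')$$

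for some function $\zeta\ge0$. The expected contribution of the pair is therefore proportional to

$$\sum_{k,k'}b(k)b(k')\zeta(k-k'),$$

where $b$ is the mass function of $\operatorname{Bin}(D,\bar q)$.

The function $b$ is non-decreasing on $\{0,\dots,k_0\}$. Each diagonal $k-k'=j$ has at most $D$ points with $\max(k,k')<k_0$. If it has any, then it also contains a point with $\max(k,k')=k_0$, whose weight is at least that of each of them. So points with $\max(k,k')\ge k_0$ carry at least a fraction $1/(D+1)$ of every diagonal. This proves (13).

Choose patterns with $\mathsf F_E\ge\mathsf F/n$, and take $f=x_1\in\mathcal T$. If $\mathsf F=0$, then $H$ is singular and we are done. Otherwise, note that for each $x$ all terms of (6) have the same sign. Hence

$$\mathbb E_p|\psi_f|=4\mathsf F,\qquad\mathbb E_p[|\psi_f|\mathbf 1_E]\ge2\mathsf F/n.$$

Lemma 2 gives $M(f)^2\le16K\mathsf F^2$, and Cauchy–Schwarz gives $S(f)^2\ge4\mathsf F^2/(n^2p(E))$. The result follows from (12). ∎

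### B.2. The upper bound in Theorem 2

Let each spin flip at unit rate, and put $L=\cosh(h(D+1))$. Up to a constant, any $f\in\mathcal T$ equals $\sum_i\alpha_ix_i+\sum_{i\sim j}\alpha_{ij}x_ix_j$. Let $u_i=\alpha_i+\sum_{j\sim i}\alpha_{ij}x_j$. Then

$$\mathcal E(f,f)=4\sum_i\|u_i\|^2,\qquad\psi_f=-\sum_i\frac{2x_iu_i}{p(x_i\mid x_{-i})}.$$

Every local field is at most $h(D+1)$ in absolute value, so $\mathbb E[p(x_i\mid x_{-i})^{-2}\mid x_{-i}]\le4L^2$. As $u_i$ does not depend on $x_i$, we get $S(f)^2\le4nL^2\mathcal E(f,f)$.

Similarly $\operatorname{Var}(x_j\mid x_{-j})\ge L^{-2}$, which gives $|\alpha_{ij}|\le L\|u_i\|$ and then $|\alpha_i|\le(1+DL)\|u_i\|$. Bounding $\|f\|$ by the sum of the absolute coefficients yields

$$\|f\|\le2nL\sum_i\|u_i\|,\qquad\text{so}\qquad\|f\|^2\le n^3L^2\mathcal E(f,f).$$

Since $M(f)\ge\mathcal E(f,f)/\|f\|$, we conclude that $\mathcal V\le4n^4L^4$. ∎

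### B.3. Proof of Theorem 3

Define

$$o(x)=\sum_{y:\,y_1\ne x_1}B_{xy},\qquad\iota_\theta(x)=\sum_{y:\,y_1\ne x_1}B_{yx}\frac{p_\theta(y)}{p_\theta(x)}.$$

By (4), the derivative of the loss with respect to $\theta_1$ is $-2x_1\{o(x)+\iota_\theta(x)\}$. Let $x^*$ maximise $o$, with value $o^*>0$. Without loss of generality, $x_1^*=1$.

*The instance.* Let $x_1=1$ with probability $0.9$. Given $x_1=1$, let each other spin disagree with $x^*$ independently with probability $1/(2n)$. Then $p(x^*)\ge0.45$. On $\{y_1=-1\}$, define

$$\pi(y)=\frac1{o^*}\sum_{x:\,x_1=1}p(x)B_{xy}.$$

This measure has mass at most one, and it depends only on the part of $p$ already chosen.

Put $D=n-1$. By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{y_1=-1\}$. Averaging over its centre, we find such a ball $O$, with centre $y^*$, for which $\pi(O)\le e^{-D/8}$. Given $x_1=-1$, let each other spin disagree with $y^*$ independently with probability $1/(2n)$.

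As in Appendix B.1, this defines an Ising model $p=p_{\theta^*}$, now with $e^{2h}=2n-1$ and $\theta_1^*=\log3$.

*Part (a).* Consider three events for the sample $X^1,\dots,X^N$.

1. The number of samples equal to $x^*$ exceeds the number with first spin $-1$ by at least $N/5$. The expected excess is at least $0.35N$, so by Hoeffding's inequality this fails with probability at most $e^{-N/100}$.
2. Every sample with first spin $-1$ lies in $O$. This fails with probability at most $N2^D(2n)^{-D/4}$, which is below $e^{-D/16}$ for $N\le n^{n/5}$ and large $n$.
3. We have $\sum_j\iota_{\theta^*}(X^j)\mathbf 1_O(X^j)\le No^*e^{-D/16}$. The sum has mean $No^*\pi(O)$,so by Markov's inequality this fails with probability at most $e^{-D/16}$.

For large $n$, all three events hold with the stated probability. If $\|\theta-\theta^*\|_1\le n/100$, then $\iota_\theta\le e^{n/50}\iota_{\theta^*}$. So, on these events and for all such $\theta$,

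$$-\frac12\,\partial_{\theta_1}\sum_j\ell(X^j,p_\theta)\ge No^*\Big(\frac15-e^{n/50-D/16}\Big)>0.$$

*Part (b).* By Lemma 2, $I(\theta^*)\succeq(40n^4)^{-1}\mathrm{Id}$. On the ball $\|\theta-\theta^*\|_1\le1$ we have $p_\theta\ge e^{-2}p$. The average negative log-likelihood therefore has Hessian at least $cn^{-4}\mathrm{Id}$ on this ball.

There are at most $n^2$ parameters, and each sufficient statistic is bounded by one. So, with probability at least $0.99$, the gradient at $\theta^*$ has Euclidean norm at most $10n/\sqrt N$. Every boundary point of the ball is at Euclidean distance at least $1/n$ from $\theta^*$. For $N\ge Cn^{12}$, the negative log-likelihood is thus larger on the boundary than at $\theta^*$. By convexity, its minimiser lies inside the ball. ∎

## Appendix C. Proof of Theorem 4

Write $m(\theta)=\nabla\log Z(\theta)$. We use the Lévy–Khintchine representation in the following form (Sato, 1999, Theorems 8.1 and 25.17). The law $q$ is infinitely divisible if and only if, on $\Theta$, the function $\log Z$ differs by a linear function from

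$$\Psi(\theta)=\frac12\theta^\top\Sigma\theta+\int(e^{\theta\cdot z}-1-\theta\cdot z)\,\nu(\mathrm dz),\tag{14}$$

for some $\Sigma\succeq0$ and some positive measure $\nu$ that makes the integral finite.

### C.1. Sufficiency

The stated generator has $\mathbb E_\theta w=\operatorname{Tr}\Sigma+\int|z|^2e^{\theta\cdot z}\nu(\mathrm dz)<\infty$. Applying $\mathcal E$ to each coordinate of $x$ and changing variables gives

$$\mathcal E(x,g)=\mathbb E_\theta\Big[\Sigma\nabla g(X)+\int ze^{\theta\cdot z}\{g(X+z)-g(X)\}\,\nu(\mathrm dz)\Big].$$

For $g(x)=e^{\mathrm i\omega\cdot x}$, this equals

$$\{\nabla\Psi(\theta+\mathrm i\omega)-\nabla\Psi(\theta)\}\,\mathbb E_\theta g=\operatorname{Cov}_\theta(X,g(X)).$$

Fourier inversion extends the identity to test functions, and approximation extends it to linear functions. Hence $\psi_f=-f$ on $\mathcal T$, which gives the likelihood equation.

### C.2. Necessity

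After a linear change of coordinates, we may assume that $I(0)=\mathrm{Id}$. If $\mathcal V=1$, then each $\psi_f$ exists in $L^2$ by the Riesz representation theorem. It has the same norm as its projection onto $\mathcal T$, and so it lies in $\mathcal T$. With $\Lambda(\theta)=H(\theta)I(\theta)^{-1}$, this means that

$$\mathcal E(x,g)=\Lambda(\theta)\,\mathbb E_\theta[(X-m(\theta))g(X)]\tag{15}$$

for all test functions $g$.

Take a test function $\chi\ge0$ with $\int\chi q=1$, and put $\bar x=\int x\chi q$. The possible values of $\bar x$ form a dense convex set, which must be all of $\mathbb R^d$. Substituting $g=\chi e^{-\theta\cdot x}$ in (15) and multiplying by $Z(\theta)$ gives

$$\int q(x)\Big[a(x)(\nabla\chi-\theta\chi)(x)+\int z\{\chi(x+z)e^{-\theta\cdot z}-\chi(x)\}J(x,\mathrm dz)\Big]\mathrm dx=\Lambda(\theta)(\bar x-m(\theta)).$$

The integrals converge absolutely because $\mathbb E_\theta w<\infty$. Subtracting this equation from its value at $\theta=0$ yields

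$$\Lambda(\theta)(m(\theta)-\bar x)-\Lambda(0)(m(0)-\bar x)=\nabla\Psi_\chi(\theta).\tag{16}$$

Here $\Psi_\chi$ has the form (14), with $\Sigma=\int q\chi a$ and with $\nu$ the image of $q(x)\chi(x+z)J(x,\mathrm dz)\,\mathrm dx$ under $(x,z)\mapsto-z$.

For each $\bar x$, the left side of (16) is thus smooth in $\theta$, with a symmetric positive semidefinite Jacobian. This Jacobian is an affine function of $\bar x\in\mathbb R^d$, so it cannot depend on $\bar x$. It follows that $\Lambda(\theta)$ is the constant positive definite matrix $\Lambda=H(0)$. Fixing one $\chi$, we obtain

$$\Lambda I(\theta)=\nabla^2\Psi_\chi(\theta).$$

In particular, $\Lambda I(\theta)$ is symmetric, so $\Lambda$ commutes with every $I(\theta)$.

Let $\Lambda=\sum_k\lambda_kP_k$ be the spectral decomposition. Since $I=\nabla^2\log Z$ is block diagonal throughout the ball $\Theta$, we have $\log Z(\theta)=\sum_k\log Z(P_k\theta)$. The $k$th summand has the same Hessian as $\lambda_k^{-1}\Psi_\chi(P_k\theta)$. Hence $\log Z$ differs by a linear function from $\sum_k\lambda_k^{-1}\Psi_\chi(P_k\theta)$, which is again of the form (14). ∎

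## Appendix D. Proof of Proposition 1

Let $\pi$ be the resampling density and put $\varepsilon=1-e^{-\tau}$, so that $pQ_\tau=(1-\varepsilon)p+\varepsilon\pi$. Draw $X\sim p$ and $Y\sim Q_\tau(X,\cdot)$. For centred $f$,

$$\mathbb E[f(X)\mid Y]=\rho(Y)f(Y),\qquad\rho=\frac{(1-\varepsilon)p}{pQ_\tau}\le1.$$

Differentiating $\ell_\tau$ along the model gives $\psi_f=-(\mathrm{Id}-P)f$, where $Pf=Q_\tau(\rho f)$. The operator $P$ is a conditional expectation composed with its adjoint, so it is self-adjoint on $L^2(p)$ with $0\preceq P\preceq\mathrm{Id}$. Moreover,

$$\langle f,Pf\rangle=\int\rho^2f^2\,pQ_\tau=(1-\varepsilon)\,\mathbb E_p[\rho f^2]\le(1-\varepsilon)\|f\|^2.$$

Write $b=\langle f,(\mathrm{Id}-P)f\rangle\ge\varepsilon\|f\|^2$. Then $S(f)^2\le b$ and $M(f)\ge b/\|f\|$, so the ratio in (3) is at most $1/\varepsilon$. ∎
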